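# The Sample Complexity of Approximate Vanishing Ideal Algorithms without an $\ell_1$-Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

The approximate vanishing ideal of a sample $X$ from $[0,1]^n$ is represented by generators, polynomials whose mean squared error over $X$ is at most $\psi$. Wirth and Pokutta (2022) proved that generators computed under an $\ell_1$-constraint also nearly vanish on unseen data, and asked whether this extends to methods without the constraint. We answer the question for three such methods. Let $d_b$ be the largest integer $d$ with $b^{-d}>\psi$. The *approximate Buchberger-Möller algorithm* (ABM) has sample complexity $\Theta(n^{d_5}\log n)$. The unconstrained *oracle approximate vanishing ideal algorithm* (OAVI) has sample complexity $\exp(\Theta(n^{d_4}))$, and we determine the constant in the exponent. For *vanishing component analysis* (VCA) with mean-square normalization, no sample size suffices: from $m$ uniform points on a line segment, it constructs a generator of magnitude $e^{\Omega(m)}$ on a constant fraction of the segment.

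## 1 Introduction

A feature transformation is useful only if it behaves on new data as it did on the training data. One family of transformations describes a sample $X$ by polynomials $g_1,\ldots,g_k$ that almost vanish over it, called *generators* of the *approximate vanishing ideal*, and maps a point $\mathbf x$ to $(|g_1(\mathbf x)|,\ldots,|g_k(\mathbf x)|)$. If $X$ comes from one class of a classification task, these features should stay small on fresh points of that class.

Wirth and Pokutta (2022, Theorem 6.3) established this *vanishing property* for the *pairwise conditional gradients approximate vanishing ideal algorithm* (PCGAVI). Their proof needs the coefficient vectors to lie in an $\ell_1$-ball. The three other generator-constructing methods in their experiments, ABM, unconstrained OAVI, and VCA, impose no such constraint. They left guarantees for these methods open and named ABM as a likely candidate. We determine how far the vanishing property extends.

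### 1.1 Contributions

Fix $\psi\in(0,1/5)$ and a tolerance $\eta>0$, however large. We study the sample size needed for the out-sample error of every generator to exceed its in-sample error by at most $\eta$. For PCGAVI with a sufficiently large fixed radius, known arguments give $O(\log n)$.

1. **ABM:** The vanishing property holds, and the sample complexity is $\Theta(n^{d_5}\log n)$. For $\eta\ge\psi$, our bounds also match in $\eta$ (Theorems 3.4 and 4.4).

2. **Unconstrained OAVI:** With $d=d_4$, the sample complexity is
$$\exp\Big((1+o(1))\,\frac{n^d}{d!}\,\log\frac1{4^d\psi}\Big).$$
The lower bound holds for every solver of accuracy $\psi/2$ (Theorems 3.4 and 5.2).

3. **VCA:** The sample complexity is infinite for $n\ge3$, and already for $n=1$ if $\psi<1/12$. For one fixed distribution, the out-sample error grows as $e^{\Theta(m)}$ in the sample size $m$ (Theorem 6.2).

4. **Early Termination:** The guarantee of Wirth and Pokutta requires a sample size polynomial in a cap on the number of non-vanishing polynomials. No such guarantee exists for unconstrained OAVI or VCA (Theorem 5.2 and Proposition 6.3).

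For example, $\psi=0.005$ belongs to their hyperparameter grid. At this value, ABM needs $\Theta(n^3\log n)$ samples, and unconstrained OAVI needs $e^{(0.189\ldots+o(1))n^3}$.

### 1.2 Related Works

Generator construction goes back to Möller and Buchberger (1982), and Heldt et al. (2009) adapted it to noisy data. ABM and its least-squares relative BB-ABM are due to Limbeck (2013), and VCA to Livni et al. (2013). Kera and Hasegawa (2019, 2021) studied normalizations of VCA and their robustness to perturbations of the given points.

The closest works are Wirth and Pokutta (2022) and Wirth, Kera, and Pokutta (2023). The latter bounded the degree reached by OAVI on $[0,1]^n$, and Lemma 3.1 uses their test polynomial. Pelleriti et al. (2025) proved generalization bounds for networks built from generators, again under an $\ell_1$-bound. An ABM generator with $k$ terms has $\ell_1$-norm at most $\sqrt k$, and inserting this into the bound of Wirth and Pokutta gives the sample size $O(k^3\log(nk))$. The true worst-case order turns out to be $k\log n$ with $k=\Theta(n^{d_5})$. We know of no earlier sample complexity lower bound for the three methods.

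Several of our tools have precedents. Matrix Chernoff bounds are standard in least-squares approximation (Cohen et al., 2013). Lemma 4.3 uses an uncertainty principle for random sets of frequencies, compare Tropp (2008). Section 5 builds on the observation of Kahan (1966) that moderate Gram-Schmidt residuals can hide an exponentially small singular value. Lemma 6.1 is a finite commutator argument in the spirit of Putnam (1967) and Dombrowski (1978). Recurrence coefficients of discrete random measures were also studied by Garza-Vargas and Kulkarni (2019) and Chen and Trogdon (2023). The growth in Theorem 6.2 is a Runge phenomenon, and our test polynomial follows the idea of Coppersmith and Rivlin (1992).

### 1.3 Outline

Section 2 fixes the setting, and Section 3 proves the upper bounds. Sections 4, 5, and 6 prove the lower bounds for ABM, OAVI, and VCA. Section 7 discusses the scope of the results.

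## 2 Preliminaries

Let $\mathcal T_{\le d}$ be the set of terms (monomials) in $n$ variables of degree at most $d$. We use the degree-lexicographical ordering: among terms of equal degree, the one with the larger exponent at the first differing variable comes first. For a polynomial $g$, the norms $\|g\|_1$ and $\|g\|_2$ refer to its coefficient vector. For a sample $X=(\mathbf x_1,\ldots,\mathbf x_m)$ and a distribution $\mathcal D$, let
$$\operatorname{mse}(g,X)=\|g\|_X^2=\frac1m\sum_{i=1}^m g(\mathbf x_i)^2,\qquad \operatorname{mse}(g,\mathcal D)=\mathbb E_{\mathbf x\sim\mathcal D}[g(\mathbf x)^2].$$
Logarithms are natural, and arithmetic is exact. Asymptotic notation refers to $n\to\infty$ with $\psi,\eta$ fixed, except in Section 6. *With high probability* (w.h.p.) means with probability $1-o(1)$.

The monomial-aware algorithms start from $\mathcal O=\{1\}$. For $j=1,2,\ldots$, they test the terms of the degree-$j$ *border* in increasing order, and they stop when it is empty. The *border-GB* consists of the degree-$j$ terms whose proper divisors all lie in $\mathcal O$. The *border-BB* consists of the degree-$j$ products of a variable and a term of $\mathcal O$. To test a term $u$, the algorithms minimize $\operatorname{mse}(g,X)$ over the following sets.

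| Algorithm | Feasible polynomials |
|---|---|
| OAVI | $g\in u+\operatorname{span}(\mathcal O)$ |
| PCGAVI | $g\in u+\operatorname{span}(\mathcal O)$ with $\lVert g\rVert_1\le\tau$ |
| ABM | $g\in\operatorname{span}(\mathcal O\cup\{u\})$ with $\lVert g\rVert_2=1$ |

If $\operatorname{mse}(g,X)\le\psi$, then $g$ becomes a generator and $u$ is *rejected*. Otherwise, $u$ is *accepted* and joins $\mathcal O$. Here, OAVI always means the unconstrained algorithm. With the border-BB, it is BB-ABM. Our defaults are the border-GB and exact minimization. We recall VCA in Section 6.

**Definition 2.1 (Sample complexity).** For an algorithm A, let $m_{\mathrm A}(n,\psi,\eta)$ be the least $m_0$ with the following property, or $\infty$ if there is none. For all $m\ge m_0$ and all distributions $\mathcal D$ on $[0,1]^n$, with probability at least $1/2$ over $X\sim\mathcal D^m$, every generator $g$ returned by A satisfies
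$$\operatorname{mse}(g,\mathcal D)\le\operatorname{mse}(g,X)+\eta.\tag{VP}$$

We use the inequalities of Chernoff, McDiarmid, and Hoeffding, the last also for sampling without replacement. For multinomial counts $N_i$, we use the inequality $\mathbb P[N_i\le c_i\text{ for all }i]\le\prod_i\mathbb P[N_i\le c_i]$ of Mallows (1968). We also need the following result.

**Lemma 2.2 (Matrix Chernoff; Tropp, 2011, 2012).** *Let $S$ be a sum of random positive semidefinite $k\times k$ matrices of norm at most $L$ that are i.i.d. or drawn uniformly without replacement from a finite family. Let $\mu_{\min},\mu_{\max}$ be the extreme eigenvalues of $\mathbb ES$. For $\epsilon\in(0,1)$ and $t\ge\mu_{\max}$,*
$$\mathbb P[\lambda_{\min}(S)\le(1-\epsilon)\mu_{\min}]\le ke^{-\epsilon^2\mu_{\min}/(2L)},\qquad \mathbb P[\|S\|\ge t]\le k(e\mu_{\max}/t)^{t/L}.$$

## 3 Generalization Bounds

In this section, we bound the degrees and coefficients of generators and deduce the upper bounds. All samples lie in $[0,1]^n$, and $\psi\in(0,1)$.

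**Lemma 3.1 (Degree).** *Let $d=d_4$ for OAVI and $d=d_5$ for ABM. Then $\mathcal O\subseteq\mathcal T_{\le d}$. Hence, every generator lies in $\operatorname{span}(\mathcal T_{\le d}\cup\{u\})$ for some term $u$ of degree $d+1$.*

*Proof.* Let $u=\prod_i x_i^{\alpha_i}$ be a border term of degree $d+1$, and let $h=\prod_i(x_i-1/2)^{\alpha_i}$. Then $h\in u+\operatorname{span}(\mathcal O)$ and $\operatorname{mse}(h,X)\le4^{-d-1}$. For $d=d_4$, OAVI therefore rejects $u$. Moreover,
$$\|h\|_2^2=\prod_i\sum_l\binom{\alpha_i}{l}^24^{-l}\ge(5/4)^{d+1}.$$
Thus, $\operatorname{mse}(h/\|h\|_2,X)\le5^{-d-1}$, and for $d=d_5$, ABM rejects $u$. ∎

**Lemma 3.2 (Coefficients).** *Let $d=d_4$, $k=|\mathcal T_{\le d}|+1$, and $\Lambda=\sum_{t\in\mathcal T_{\le d}}\log\big(1/(4^{\deg t}\psi)\big)$. Every generator of OAVI satisfies $\|g\|_1\le1+2\cdot3^d\sqrt{ke^{\Lambda+1}}$.*

*Proof.* Consider $\mathcal O$ when $g$ is constructed. For $t\in\mathcal O$, obtain $\phi_t$ by replacing each variable $x$ in $t$ by $2x-1$. Then $|\phi_t|\le1$ on the cube and $\|\phi_t\|_1\le3^d$. Also, $\phi_t-2^{\deg t}t$ is a combination of earlier terms of $\mathcal O$.

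Let $H$ be the Gram matrix of the $\phi_t$ with respect to $\|\cdot\|_X$. Its determinant is the product of the squared Gram-Schmidt residuals, so the acceptance rule gives
$$\det H\ge\prod_{t\in\mathcal O}4^{\deg t}\psi\ge e^{-\Lambda}.$$
The second inequality holds because $4^{\deg t}\psi<1$ on $\mathcal T_{\le d}$. Since $\operatorname{tr}H\le|\mathcal O|$, the AM-GM inequality bounds the product of all eigenvalues but the smallest by $e$. Hence, $\lambda_{\min}(H)\ge e^{-\Lambda-1}$.

Write $g=u+\sum_t b_t\phi_t$. Then $\mathbf b^\intercal H\mathbf b=\|g-u\|_X^2\le4$, so $\|\mathbf b\|_2^2\le4e^{\Lambda+1}$. Finally, $\|g\|_1\le1+3^d\sqrt k\|\mathbf b\|_2$. ∎

**Lemma 3.3 (Deviation).** *Let $d\ge0$, $k=|\mathcal T_{\le d}|+1$, $B\ge1$, $\delta\in(0,1)$, and*
$$m\ge24kB\,\frac{\psi+\eta}{\eta^2}\log\frac{kn^{d+1}}\delta.$$
*With probability at least $1-\delta$, (VP) holds for all terms $u$ of degree $d+1$ and all $g\in\operatorname{span}(\mathcal T_{\le d}\cup\{u\})$ with $\|g\|_2^2\le B$ and $\operatorname{mse}(g,X)\le\psi$.*

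*Proof.* Since $g^2\le kB$ on the cube, we may assume $\eta<kB$. Let $\xi=\psi+\eta\le2kB$, $\lambda=\xi/B$, and $\epsilon=\eta/(2\xi)$. Fix $u$. Let $\mathbf v_i\in[0,1]^k$ be the evaluation vector of $\mathcal T_{\le d}\cup\{u\}$ at $\mathbf x_i$, and let $M=\mathbb E[\mathbf v_i\mathbf v_i^\intercal]+\lambda I$.

The matrices $M^{-1/2}(\mathbf v_i\mathbf v_i^\intercal+\lambda I)M^{-1/2}$ have mean $I$ and norm at most $k/\lambda+1\le3kB/\xi$. By Lemma 2.2, except with probability $\delta/n^{d+1}$, all $g$ in the span satisfy
$$(1-\epsilon)\big(\operatorname{mse}(g,\mathcal D)+\lambda\|g\|_2^2\big)\le\operatorname{mse}(g,X)+\lambda\|g\|_2^2.$$
For $g$ as in the statement, this gives $\operatorname{mse}(g,\mathcal D)-\operatorname{mse}(g,X)\le\frac{\epsilon}{1-\epsilon}(\psi+\xi)=\eta$. A union bound over the at most $n^{d+1}$ terms $u$ finishes the proof. ∎

**Theorem 3.4 (Upper bounds).** *Let $\eta>0$.*

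1. *For $\psi\in(0,1/5)$, $d=d_5$, and $k=\binom{n+d}{d}+1$, we have $m_{\mathrm{ABM}}\le\big\lceil24k(\psi+\eta)\eta^{-2}\log(2kn^{d+1})\big\rceil$.*
2. *For $\psi\in(0,1/4)$ and $d=d_4$, we have $\log m_{\mathrm{OAVI}}\le\frac{n^d}{d!}\log\frac1{4^d\psi}+O(n^{d-1}+\log n)$.*

*Proof.* Combine Lemmas 3.1 and 3.3 with $\delta=1/2$. For ABM, take $B=1$. For OAVI, Lemma 3.2 allows $\log B=\Lambda+O(\log n)$, and $\Lambda=\frac{n^d}{d!}\log\frac1{4^d\psi}+O(n^{d-1})$. ∎

For comparison, PCGAVI with $\tau\ge\max\{2,(3/2)^{d_4+1}\}$ stops by degree $d_4+1$ (Wirth et al., 2023). The gap in (VP) is then at most $\tau^2$ times the largest error of an empirical moment of order at most $2d_4+2$. Hoeffding's inequality gives the sample size $O(\log n)$ quoted in the introduction.

## 4 A Lower Bound for ABM

We construct a distribution whose typical points satisfy many linear relations, each of which is violated by a pair of rare points. We then show that ABM returns a generator that is large on the rare points.

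### 4.1 Construction

Let $\psi\in(0,1/5)$ and $d=d_5$. Fix $\theta\in\{2^{-3},2^{-4},\ldots\}$ with $\zeta:=5^{-d}-\psi/(1-6\theta)>0$, and let $K=2(\psi+\eta)/\zeta$. Let $N=2^r$ be the largest power of two with $dN\le n$, and set
$$q=\theta N,\quad s=\lfloor N^{1/4}\rfloor,\quad \kappa=\frac{N^{-1/8}}\theta,\quad p=\frac{Ks}q,\quad m=\Big\lfloor\frac{\theta N^d\log N}{8K}\Big\rfloor.$$
Both $\kappa$ and $p$ tend to $0$.

Let $\Gamma=\mathbb F_2^r$, $\Gamma^*=\Gamma\setminus\{0\}$, $\chi_a(v)=(-1)^{a\cdot v}$, and $\boldsymbol\chi(v)=(\chi_a(v))_{a\in\Gamma^*}$. For uniform $v\in\Gamma$, the vector $\boldsymbol\chi(v)$ has mean zero and covariance $I$.

Draw $a_1,\ldots,a_q$ from $\Gamma^*$ uniformly without replacement, and let $A=\{a_1,\ldots,a_q\}$. Take $s$ distinct non-constant rows of the Sylvester-Hadamard matrix of order $q$. Placing their entries at positions $a_1,\ldots,a_q$, and zeros elsewhere, gives vectors $\mathbf e_1,\ldots,\mathbf e_s\in\mathbb R^{\Gamma^*}$. They are orthogonal to each other and to $\mathbf 1$. Let $\Pi=q^{-1}\sum_l\mathbf e_l\mathbf e_l^\intercal$ be the projection onto their span.

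Each $\langle\mathbf e_l,\boldsymbol\chi(v)\rangle$ is a difference of two sums of $q/2$ sampled signs, and the two sums have equal means. By Hoeffding's inequality, w.h.p. all these inner products have absolute value at most $N^{5/8}$. In that case,
$$\|\Pi\boldsymbol\chi(v)\|_\infty\le sN^{5/8}/q\le\kappa\quad\text{for all }v\in\Gamma.\tag{4.1}$$

We define three distributions on $\mathbb R^{\Gamma^*}$. Under (4.1), they are supported in the unit cube.

- $\mu$ gives $\mathbf 0$ with probability $1/5$, and otherwise $\frac12(\mathbf 1-\boldsymbol\chi(v))$ for uniform $v\in\Gamma$.
- $\mu_0$ gives $\mathbf 0$ with probability $1/5$, and otherwise $\frac12\big(\mathbf 1-\frac1{1+\kappa}(I-\Pi)\boldsymbol\chi(v)\big)$ for uniform $v\in\Gamma$.
- $\mu_*$ is uniform on the $2s$ points $\frac12(\mathbf 1\pm\mathbf e_l)$.

We use $d$ blocks of variables $\mathbf y_b=(y_{b,a})_{a\in\Gamma^*}$ and set any remaining variables to zero. The variables $y_{1,a}$ with $a\in A$ come first in the ordering. Let
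$$\mathcal D_0=\mu_0\otimes\mu^{\otimes(d-1)},\qquad\mathcal D_*=\mu_*\otimes\mu^{\otimes(d-1)},\qquad\mathcal D=(1-p)\mathcal D_0+p\mathcal D_*.$$
The random choices that produce $X\sim\mathcal D^m$ are made independently of $a_1,\ldots,a_q$. Probabilities below refer to both sources of randomness.

In this section, a term is *regular* if it is a product of at most one variable from each block. Let $\mathcal U$ consist of the regular terms of degree less than $d$ and the regular terms of degree $d$ that contain some $y_{1,a}$ with $a\in A$. Then $\mathcal U$ is closed under taking divisors and is an initial segment of the regular terms.

### 4.2 Analysis

**Lemma 4.1 (Population bound).** *Every $g\in\operatorname{span}(\mathcal U)$ satisfies*
$$\operatorname{mse}(g,\mathcal D_0)+\frac sq\operatorname{mse}(g,\mathcal D_*)\ge\frac{5^{-d}}{(1+\kappa)^2}\|g\|_2^2.$$

*Proof.* Let $f=c_0+\langle\mathbf c,\mathbf y\rangle$ be affine in one block. The atom at $\mathbf 0$ contributes $c_0^2/5$. Bounding the remaining second moment from below by the variance gives
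$$\operatorname{mse}(f,\mu)\ge\frac{c_0^2+\|\mathbf c\|_2^2}5,\qquad\operatorname{mse}(f,\mu_0)\ge\frac{c_0^2}5+\frac{\|(I-\Pi)\mathbf c\|_2^2}{5(1+\kappa)^2}.$$
Likewise, $\operatorname{mse}(f,\mu_*)\ge\frac1{4s}\sum_l\langle\mathbf c,\mathbf e_l\rangle^2=\frac q{4s}\|\Pi\mathbf c\|_2^2$.

Thus, the second-moment matrix of $(1,\mathbf y)$ is at least $I/5$ under $\mu$ and at least $I/(5(1+\kappa)^2)$ under $\mu_0+\frac sq\mu_*$. The second-moment matrix of the regular terms under $\mathcal D_0+\frac sq\mathcal D_*$ is the Kronecker product of the $d$ block matrices. ∎

**Lemma 4.2 (An unrefuted relation).** *W.h.p., some nonzero polynomial in $\operatorname{span}(\mathcal U)$ vanishes over $X$.*

*Proof.* Fix $v_0\in\Gamma^*$ and let $\mathbf w=\frac12(\mathbf 1-\boldsymbol\chi(v_0))$. A sample point has *type $l$* if it is drawn from $\mathcal D_*$, its first block is $\frac12(\mathbf 1\pm\mathbf e_l)$, and all other blocks equal $\mathbf w$.

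Each type has probability at most $(p/s)N^{1-d}=K/(\theta N^d)$. It is therefore absent from $X$ with probability at least $(1-o(1))N^{-1/8}$. The expected number of absent types tends to infinity, and the absence events are pairwise negatively correlated. By Chebyshev's inequality, w.h.p. some type $l$ is absent.

On the support of $\mu$, the affine function $h(\mathbf y)=\frac1N\big(1+\sum_{a\in\Gamma^*}\chi_a(v_0)(1-2y_a)\big)$ is the indicator of $\mathbf w$. Hence, $\langle\mathbf e_l,\mathbf y_1\rangle\prod_{b\ge2}h(\mathbf y_b)\in\operatorname{span}(\mathcal U)$ vanishes at every sample point that is not of type $l$. ∎

The sample may also miss many points of $\mathcal D_0$. The next lemma shows that polynomials in $\operatorname{span}(\mathcal U)$ cannot concentrate on them.

**Lemma 4.3 (Lower isometry).** *W.h.p., $\operatorname{mse}(g,X)\ge(1-6\theta)\operatorname{mse}(g,\mathcal D_0)$ for all $g\in\operatorname{span}(\mathcal U)$.*

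*Proof.* Label a draw from $\mathcal D_0$ by $\omega\in(\Gamma\cup\{\circ\})^d$, recording in each block either $v$ or the choice $\circ$ of the atom. Let $P(\omega)$ be its probability under $\mathcal D_0$. Call $\omega$ *bad* if it occurs fewer than $(1-\theta)mP(\omega)$ times in the sample. Once $p\le\theta/2$, Chernoff's inequality bounds the probability of this by $\exp(-\theta^2mP(\omega)/16)$.

Labels containing $\circ$ have $mP(\omega)=\Omega(N)$, so w.h.p. none of them is bad. Labels in $\Gamma^d$ have $mP(\omega)=\Theta(\log N)$, so each is bad with probability at most $N^{-2\gamma}$ for a constant $\gamma\in(0,1/2)$.

A *line in direction $b$* is a subset of $\Gamma^d$ obtained by fixing all coordinates but the $b$-th. Let $j=\lceil N^{1-\gamma}\rceil$. By Mallows' inequality, a given line contains at least $j$ bad labels with probability at most $\binom NjN^{-2\gamma j}\le(eN^{-\gamma})^j$. Thus, w.h.p. every line contains at most $N^{1-\gamma}$ bad labels. Condition on such a set of bad labels, which is independent of $A$.

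Let $B\subseteq\Gamma$ be the bad set of a line in direction $1$, and let $Y_a=\frac1N(\chi_a|_B)(\chi_a|_B)^\intercal$. Then $\|Y_a\|\le N^{-\gamma}$ and $\sum_{a\in\Gamma}Y_a=I$. Lemma 2.2 with $\mu_{\max}\le q/(N-1)$ gives
$$\mathbb P\Big[\Big\|\sum_{a\in A}Y_a\Big\|\ge4\theta\Big]\le N(3/4)^{4\theta N^\gamma}.$$
Hence, w.h.p. all lines in direction $1$ satisfy
$$\sum_{v\in B}f(v)^2\le4\theta\sum_{v\in\Gamma}f(v)^2\quad\text{for all }f\in\operatorname{span}\{\chi_a:a\in A\}.\tag{4.2}$$

View $g\in\operatorname{span}(\mathcal U)$ as a function on $\Gamma^d$. A term of degree less than $d$ is constant in some direction. For $a\in A$, the variable $y_{1,a}$ is a combination of $1$ and characters indexed by $A$, because $\Pi$ is supported on $A\times A$. Partitioning the Fourier expansion thus gives an orthogonal decomposition $g=g_0+g_1+\cdots+g_d$. Here, $g_0$ has only frequencies from $A$ in direction $1$, and $g_b$ is constant in direction $b$ for $b\ge1$.

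By (4.2), the bad labels carry at most a $4\theta$-fraction of the squared norm of $g_0$. For $b\ge1$, they carry at most an $N^{-\gamma}$-fraction of that of $g_b$. By the triangle and Cauchy-Schwarz inequalities, the fraction for $g$ is at most $4\theta+dN^{-\gamma}\le5\theta$. Summing over the labels that are not bad gives $\operatorname{mse}(g,X)\ge(1-\theta)(1-5\theta)\operatorname{mse}(g,\mathcal D_0)$. ∎

**Theorem 4.4 (Lower bound for ABM).** *For $\psi\in(0,1/5)$, there is $c_\psi>0$ such that, for either border, every $\eta>0$, and all sufficiently large $n$,*
$$m_{\mathrm{ABM}}(n,\psi,\eta)\ge c_\psi\,\frac{n^{d_5}\log n}{\psi+\eta}.$$

*Proof.* W.h.p., (4.1) and the conclusions of Lemmas 4.2 and 4.3 hold, and at most a $\sqrt p$-fraction of $X$ comes from $\mathcal D_*$. By averaging, we can fix $a_1,\ldots,a_q$ satisfying (4.1) such that the other events hold w.h.p. over $X$. Assume that they hold.

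We claim that, until a term of $\mathcal U$ is rejected or $\mathcal U$ is exhausted, $\mathcal O$ consists exactly of the terms of $\mathcal U$ that precede the current term. By induction, each term of $\mathcal U$ is tested when its turn comes. Any other tested term $t$ is irregular and has degree at most $d$. We must show that it is rejected.

At the points $\frac12(\mathbf 1-\boldsymbol\chi(v))$, which include $\mathbf 0$, we have
$$y_a^2=y_a,\qquad2y_ay_{a'}=y_a+y_{a'}-y_{a+a'}\quad(a\ne a').\tag{4.3}$$
So on the support of $\mu^{\otimes d}$, the term $t$ equals a combination $h$ of regular terms of smaller degree with $\|h\|_1\le(3/2)^d$. These terms lie in $\mathcal O$. If $t$ contains an unused variable, then $h=0$.

Every point of $\mathcal D_0$ is within $\ell_\infty$-distance $\kappa$ of that support. Therefore, $\operatorname{mse}(t-h,X)=O(\kappa^2+\sqrt p)=o(1)$, uniformly in $t$. As $\|t-h\|_2\ge1$, ABM rejects $t$. This proves the claim.

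By Lemma 4.2, ABM cannot accept all of $\mathcal U$. The first rejected term of $\mathcal U$ yields a generator $g\in\operatorname{span}(\mathcal U)$ with $\|g\|_2=1$ and $\operatorname{mse}(g,X)\le\psi$. Lemmas 4.1 and 4.3 give
$$\operatorname{mse}(g,\mathcal D)\ge K\,\frac sq\operatorname{mse}(g,\mathcal D_*)\ge K\Big(\frac{5^{-d}}{(1+\kappa)^2}-\frac\psi{1-6\theta}\Big)=K(\zeta-o(1))>\psi+\eta.$$
Thus, (VP) fails w.h.p. at sample size $m$. The bound follows because $N>n/(2d)$ and $\theta,\zeta$ depend only on $\psi$. ∎

## 5 A Lower Bound for OAVI

In this section, one feature is a polynomial in the others, with geometrically decaying coefficients. OAVI detects the relation only at its last term and then divides by the smallest coefficient.

### 5.1 Construction

Let $\psi\in(0,1/4)$, $d=d_4$, and $\rho\in(4^d\psi,1)$. Choose $\lambda>0$ with $\psi<\lambda^2<\min\{1/4,3\psi/2\}$. Then choose a small constant $\alpha>0$ and a large constant $q=4^r$ such that
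$$\lambda\Big(1+\frac1{\sqrt q}+\frac\alpha{1-\sqrt\rho}\Big)\le\frac12,\qquad\psi<\lambda^2\Big(1-\frac1q+\alpha^2\Big)<\frac{3\psi}2,\qquad\frac1{q\alpha^2}\le1-\rho.\tag{5.1}$$

The variables are, in this order, $z$, then $w_a$ for $a\in\mathbb F_2^{2r}\setminus\{0\}$, then $y_1,\ldots,y_{n-q}$. Under $\mathcal D_0$, we set $w_a=a\cdot v\in\{0,1\}$ for a uniform $v\in\mathbb F_2^{2r}$, and the $y_i$ are independent uniform bits.

In this section, a term is *regular* if it has degree at most $d$ and is a product of distinct variables $y_i$ and at most one $w_a$. For regular $t$, the polynomials $\phi_t$ from the proof of Lemma 3.2 are $\pm1$-valued and orthonormal under $\mathcal D_0$.

Let $u_1,\ldots,u_k$, with $k=\binom{n-q}d$, be the regular degree-$d$ terms in the $y_i$ alone, in increasing order. Then $u_k$ is the last regular term. Define $b_j>0$ by $\sum_{i=j}^kb_i^2=\alpha^2\rho^{j-1}$ for $j=1,\ldots,k$.

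All Fourier coefficients of $Q(v)=(-1)^{v_1v_2+\cdots+v_{2r-1}v_{2r}}$ equal $\pm q^{-1/2}$. Hence,
$$F:=Q-\mathbb EQ+\sum_{j=1}^kb_j\phi_{u_j}=\sum_{t\text{ regular}}c_t\phi_t,$$
where $c_{w_a}=\pm q^{-1/2}$, $c_{u_j}=b_j$, and all other $c_t$ are zero. We complete $\mathcal D_0$ by setting $z=\frac12+\lambda F$. By (5.1), $z\in[0,1]$ and $\psi<\operatorname{Var}(z)<3\psi/2$.

Obtain $\mathcal D_*$ from $\mathcal D_0$ by overwriting $z$ with an independent uniform bit. Finally, let
$$m=\lfloor\rho^{-k}/n^2\rfloor,\qquad p=\frac1{nm},\qquad\mathcal D=(1-p)\mathcal D_0+p\mathcal D_*.$$

### 5.2 Analysis

**Lemma 5.1 (Residuals).** *Let $t\ne1$ be regular. In $L^2(\mathcal D_0)$, the squared distance from $t$ to the span of $z$ and the earlier regular terms is at least $4^{-d}\rho$ if $t\neq u_k$, and it is zero if $t=u_k$.*

*Proof.* Modulo the earlier regular terms, $t$ equals $2^{-\deg t}\phi_t$ and $z$ equals $\lambda\sum_{t'\ge t}c_{t'}\phi_{t'}$. The squared distance is therefore
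$$4^{-\deg t}\Big(1-\frac{c_t^2}{\sum_{t'\ge t}c_{t'}^2}\Big).$$
The bracket is at least $1-1/(q\alpha^2)\ge\rho$ for $t=w_a$. It equals $\rho$ for $t=u_j$ with $j<k$, equals $0$ for $t=u_k$, and equals $1$ otherwise. ∎

**Theorem 5.2 (Lower bound for OAVI).** *Let $\psi\in(0,1/4)$, $d=d_4$, and $\eta>0$. For either border and any solver with additive error at most $\psi/2$,*
$$\log m_{\mathrm{OAVI}}(n,\psi,\eta)\ge(1-o(1))\,\frac{n^d}{d!}\log\frac1{4^d\psi}.$$
*The generator that violates (VP) is constructed while $|\mathcal O|=O(n^d)$.*

*Proof.* With probability at least $1-1/n$, the whole sample comes from $\mathcal D_0$. Condition on this. By Hoeffding's inequality, w.h.p. the empirical Gram matrix of the $O(n^d)$ functions $\phi_t$ is entrywise within $m^{-1/3}$ of the identity. Since $m$ is superpolynomial in $n$,
$$\operatorname{mse}(f,X)=(1+o(1))\operatorname{mse}(f,\mathcal D_0)\tag{5.2}$$
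uniformly over all $f$ in the span of $z$ and the regular terms.

We claim that, before $u_k$, OAVI accepts exactly $z$ and the regular terms. The first tested term is $z$, which is accepted because $\operatorname{Var}(z)>\psi$. By induction, every regular term is tested, and there are three cases for a tested term.

- A regular term other than $u_k$ is accepted by Lemma 5.1 and (5.2), since $4^{-d}\rho>\psi$.
- An irregular term without $z$ agrees on $X$ with a combination of regular terms of smaller degree, by $y_i^2=y_i$ and the identities (4.3) for the $w_a$. It is rejected.
- A term containing $z$ has the form $zt$ with $1\ne t\in\mathcal O$. The polynomial $(z-\frac12)(t-\frac12)$ is feasible and has mean squared error at most $(1+o(1))\operatorname{Var}(z)/4<\psi/2$. The term is rejected.

This proves the claim. By Lemma 5.1, $u_k$ is then rejected. Its generator has the form $g=u_k+\gamma z+h$, where $h$ is a combination of earlier regular terms.

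Under $\mathcal D_0$, the coefficient of $\phi_{u_k}$ in $g$ is $2^{-d}+\gamma\lambda b_k$. By (5.2), its absolute value is at most $(1+o(1))\sqrt\psi$. Since $\sqrt\psi<2^{-d}$ and $b_k^2=\alpha^2\rho^{k-1}$, we obtain $\gamma^2=\Omega(\rho^{-k})$. Consequently,
$$\operatorname{mse}(g,\mathcal D)\ge p\operatorname{mse}(g,\mathcal D_*)\ge\frac{\gamma^2}{4nm}=\Omega(n),$$
and (VP) fails. Thus, $\log m_{\mathrm{OAVI}}\ge k\log(1/\rho)-O(\log n)$. As $k=(1+o(1))n^d/d!$ and $\rho\in(4^d\psi,1)$ was arbitrary, the theorem follows. ∎

Since $\partial g/\partial z=\gamma$, the example also shows that the exponent in Lemma 3.2 is asymptotically sharp. In particular, any analogue for OAVI of the Lipschitz guarantee of Wirth and Pokutta (2022, Lemma 6.1) needs a constant $\exp(\Omega(n^{d_4}))$.

## 6 A Lower Bound for VCA

### 6.1 Algorithm Overview

VCA starts from $\mathcal F_0=\{1\}$. At degree $j$, it takes the variables if $j=1$, and the products of an element of $\mathcal F_1$ with one of $\mathcal F_{j-1}$ otherwise. It subtracts their projections, with respect to $\|\cdot\|_X$, onto the span of $\mathcal F_0\cup\cdots\cup\mathcal F_{j-1}$. It then combines the results along the right singular vectors of their evaluation matrix.

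Among these *candidates*, those with $\operatorname{mse}(g,X)\le\psi$ become generators. The others are scaled to $\|f\|_X=1$ and form $\mathcal F_j$. The algorithm stops when $\mathcal F_j$ is empty. We discuss the choice of scaling in Section 6.3.

Suppose that the data are points $(t_i,\ldots,t_i)$ with $t_i\in[0,1]$, and regard polynomials as functions of $t$ on this diagonal. Let $P_j$ be the monic orthogonal polynomials of the sample, let $p_j=P_j/\|P_j\|_X$, and let $\beta_j=\|P_j\|_X/\|P_{j-1}\|_X$.

At degree $1$, one candidate is $\pm\sqrt nP_1$, with mean squared error $n\beta_1^2$, and the others vanish on the diagonal. At degree $j\ge2$, the only candidate is, up to sign,
$$g_j=\frac{P_j}{\beta_1\|P_{j-1}\|_X},\qquad\operatorname{mse}(g_j,X)=\frac{\beta_j^2}{\beta_1^2}.\tag{6.1}$$
VCA stops at the latest when $j$ equals the number of distinct points, since $P_j$ then vanishes over $X$.

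### 6.2 Analysis

We first show that evenly spread data keep $\beta_j$ away from zero.

**Lemma 6.1 (Recurrence coefficients).** *Partition $[0,1]$ into consecutive intervals $I_1,\ldots,I_N$ of equal length, and let $\nu_a$ be the fraction of the sample in $I_a$. If $j\ge1$ and the sample has more than $j$ distinct points, then*
$$2\pi\beta_j\ge\frac1N\Big(\sum_a\sqrt{\nu_a}\Big)^2-\sqrt{\frac{5j}N}.$$

*Proof.* We work in $L^2$ of the empirical measure and write $f\otimes h$ for the operator with kernel $f(s)h(t)$. Let $M$ be multiplication by $t$, and let $\Pi$ be the projection onto polynomials of degree less than $j$. The three-term recurrence gives
$$M\Pi-\Pi M=\beta_j(p_j\otimes p_{j-1}-p_{j-1}\otimes p_j),$$
which has trace norm $2\beta_j$.

Let $e_a=\nu_a^{-1/2}1_{I_a}$, or $e_a=0$ if $\nu_a=0$. Set
$$f=\frac1{\sqrt N}\sum_ae_a,\qquad T=\sum_{a\ne b}\frac{e_a\otimes e_b}{a-b},\qquad E=MT-TM-f\otimes f.$$
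Hilbert's inequality (Schur, 1911) states that the matrix with entries $1/(a-b)$ and zero diagonal has norm at most $\pi$. Hence, $\|T\|\le\pi$.

For $s\in I_a$ and $t\in I_b$, we have $|s-t-(a-b)/N|\le1/N$. The kernel of $E$ is therefore bounded in absolute value by $e_a(s)e_b(t)/(N\max\{1,|a-b|\})$. So its Frobenius norm satisfies $\|E\|_F^2\le(1+\pi^2/3)/N\le5/N$. Since $\Pi$ has rank $j$ and fixes the constants,
$$\langle f,1\rangle^2\le\|\Pi f\|_X^2=\operatorname{tr}\big((\Pi M-M\Pi)T\big)-\operatorname{tr}(\Pi E)\le2\pi\beta_j+\sqrt{5j/N}.$$
Finally, $\langle f,1\rangle=N^{-1/2}\sum_a\sqrt{\nu_a}$. ∎

**Theorem 6.2 (Divergence of VCA).** *Let $0<\psi<\min\{n/12,3/10\}$, and let $\mathcal D$ be the uniform distribution on the diagonal of $[0,1]^n$. There is an absolute constant $c>0$ such that, with probability tending to $1$ as $m\to\infty$, VCA returns a generator $g$ with*
$$\mathbb P_{\mathbf x\sim\mathcal D}\big[|g(\mathbf x)|\ge e^{cm}\big]\ge c\qquad\text{and}\qquad\operatorname{mse}(g,\mathcal D)\le(13/\psi)^m.$$
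*In particular, $m_{\mathrm{VCA}}(n,\psi,\eta)=\infty$ for every $\eta>0$.*

*Proof.* *Step 1: VCA reaches a degree linear in $m$.* Let $\epsilon=10^{-3}$, $N=\lfloor\epsilon^2m\rfloor$, and $\Delta=\sum_a|\nu_a-1/N|$. Then $\mathbb E\Delta\le\sqrt{N/m}\le\epsilon$, so $\Delta\le2\epsilon$ w.h.p. by McDiarmid's inequality. Moreover,
$$\frac1{\sqrt N}\sum_a\sqrt{\nu_a}=1-\frac12\sum_a\big(\sqrt{\nu_a}-N^{-1/2}\big)^2\ge1-\frac\Delta2.$$
Lemma 6.1 gives $2\pi\beta_j\ge1-3\epsilon$ for all $j\le\epsilon^2N/5$.

The empirical variance $\beta_1^2$ tends to $1/12$, and $3(1-3\epsilon)^2/\pi^2>3/10$. Hence, w.h.p. $n\beta_1^2>\psi$ and $\beta_j^2/\beta_1^2>\psi$ for all these $j$. VCA thus stops at a degree $J$ with $c_0m<J\le m$, for an absolute constant $c_0>0$. Let $g=g_J$.

*Step 2: $g$ dominates polynomials of lower degree.* Let $\mathbf p=(p_0,\ldots,p_{J-1})^\intercal$. By (6.1), the three-term recurrence reads
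$$(tI-H)\mathbf p(t)=\beta_1g(t)\,(0,\ldots,0,1)^\intercal$$
for a symmetric $J\times J$ matrix $H$. Let $Z$ be its set of eigenvalues. We have $\beta_1\le1$, and $|f(t)|\le\|f\|_X\|\mathbf p(t)\|_2$ whenever $\deg f<J$. Therefore,
$$|g(t)|\ge\operatorname{dist}(t,Z)\,|f(t)|\quad\text{if }\deg f<J\text{ and }\|f\|_X\le1.\tag{6.2}$$

*Step 3: A test polynomial.* Choose $\alpha\in(0,c_0/4)$ so small that
$$c_1:=\frac{c_0}2\log(1+\sqrt{2\alpha})-4\alpha\log\frac{4e}\alpha>0.$$
W.h.p., at most $2\alpha m$ sample points lie in $[0,\alpha]$. Let $\ell=\lfloor c_0m/2\rfloor$, let $T_\ell$ be the Chebyshev polynomial of degree $\ell$, and set
$$f(t)=T_\ell\Big(\frac{1+\alpha-2t}{1-\alpha}\Big)\prod_{t_i\le\alpha}(t-t_i).$$
Then $\deg f\le c_0m<J$ and $|f|\le1$ on the sample.

For $t\in[0,\alpha/2]$, the argument of $T_\ell$ is at least $1+\alpha$, so the first factor is at least $\frac12(1+\sqrt{2\alpha})^\ell$. Each function $\log(1/|t-t_i|)$ is nonnegative and has average at most $\log(4e/\alpha)$ over $[0,\alpha/2]$. By Markov's inequality, the product has absolute value at least $(\alpha/(4e))^{4\alpha m}$ on a subset of $[0,\alpha/2]$ of measure at least $\alpha/4$. On this subset, $|f|\ge e^{c_1m-O(1)}$.

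Removing the points within $m^{-2}$ of $Z$ costs measure at most $2/m$. By (6.2), the first claim holds with $c=\min\{c_1/2,\alpha/5\}$.

*Step 4: The upper bound.* The zeros of $P_J$ lie in $[0,1]$, so $|P_J|\le1$ there. W.h.p., $\beta_1^2\ge1/13$, and then $\beta_j^2\ge\psi/13$ for all $1\le j<J$. Since $\|P_{J-1}\|_X^2=\prod_{j<J}\beta_j^2$, (6.1) gives $g^2\le(13/\psi)^J$ on the diagonal. ∎

For $n=1$, the threshold $1/12$ is optimal: above it, VCA w.h.p. returns only $P_1$. Next, we show that a cap on the degree cannot give a polynomial sample size.

**Proposition 6.3 (Early termination).** *Let $n\ge8$, $\psi\in(0,1/4)$, and $\eta>0$. For all large $J$, there is a distribution on $[0,1]^n$ for which, with $m=20^J$ samples, VCA w.h.p. constructs only $J$ non-vanishing polynomials and violates (VP).*

*Proof.* On the diagonal, let $t=1$ with probability $1/(Jm)$, and otherwise let $t$ be uniform on the $J$ zeros of $T_J(4t-1)$. W.h.p., the point $t=1$ is not sampled and every zero has empirical weight $(1+o(1))/J$.

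Each $P_j$ minimizes $\|\cdot\|_X$ among monic polynomials of degree $j$. Discrete orthogonality of the Chebyshev polynomials therefore gives $\|P_j\|_X^2=(2+o(1))64^{-j}$, uniformly for $1\le j<J$. The tested values $n/32+o(1)$ and $1/2+o(1)$ exceed $\psi$, so VCA stops at degree $J$.

There, $P_J=2\cdot8^{-J}T_J(4t-1)$, and (6.1) gives $g_J=(1+o(1))T_J(4t-1)$. Since $T_J(3)\ge5^J/2$, the out-sample error is at least $25^J/(5J\cdot20^J)$, which tends to infinity. ∎

### 6.3 On Scaling

Our scaling $\|f\|_X=1$ makes the output of VCA invariant under duplicating the sample. Livni et al. (2013) scale the evaluation vector to Euclidean norm $1$, which divides every candidate of degree at least $2$ by $m$.

If the threshold is rescaled accordingly, to $\psi/m^2$, Theorem 6.2 holds with the same proof. If it is kept fixed, the test degenerates. Each of the at most $n^2$ products of degree $2$ then has mean squared error at most $1/m$. For $m\ge n^2/\psi$, all quadratic candidates become generators, whatever the data.

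## 7 Discussion

We determined how far the vanishing property of Wirth and Pokutta (2022) extends beyond the $\ell_1$-constraint. It extends to ABM at a polynomial price, with exponent $d_5$. It extends to unconstrained OAVI only at a price exponential in $n^{d_4}$, and it fails for VCA on uniformly distributed one-dimensional data. The statistical advantage of PCGAVI is therefore a property of the algorithm and cannot be removed by a better analysis of its competitors.

Our results concern the worst-case extent of vanishing and do not give lower bounds on classification error. The examples for ABM and OAVI use rare points, and the one for OAVI needs $\Theta(n^{d_4})$ bits of precision in one feature. The lower bounds hold for both borders, while the upper bounds are proved for the border-GB. Matching upper bounds for the border-BB remain open, as do the sample complexities of the algorithm of Heldt et al. (2009) and of the variants of VCA proposed by Kera and Hasegawa.
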